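\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Efficient nonparametric inference for Poisson-Laguerre tessellations, with and without the generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study estimation of the distribution function $F$ of the weights of a Poisson-Laguerre tessellation in $\RR^d$, $d\ge2$. The nonparametric maximum likelihood estimator is found in closed form. For every $F$ it is strongly consistent, satisfies a functional central limit theorem with a Brownian limit, and is asymptotically efficient. The thinning estimator of van der Jagt, Jongbloed and Vittorietti is inefficient outside the Voronoi case. We then construct an estimator which uses the cells but not their generators. It recovers every $F$ at the parametric rate, up to a shift which is not identifiable, and wherever $F$ is differentiable it is asymptotically equivalent to the maximum likelihood estimator. Finally, we prove uniform consistency on growing intervals and deduce that the isotonic estimator for sectional tessellations is globally consistent.
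\end{abstract}

\section{Introduction}
Laguerre tessellations are a standard model for foams, polycrystals and other cellular materials. They are built from generators $(x,h)$, with location $x\in\RR^d$ and weight $h>0$, by assigning each $y\in\RR^d$ to the generator which minimizes $\|y-x\|^2+h$. In the Poisson-Laguerre model \cite{LZ,GW} the generators form a Poisson process with intensity measure $\mathrm{d}x\dd F(h)$. The statistical problem is to estimate $F$ from one realization, seen through a large window $W_n$ of volume $v_n$. This is a censoring problem: a generator may have an empty cell, and whether it does depends on its neighbours.

Van der Jagt, Jongbloed and Vittorietti \cite{JJV} introduced two estimators of $F$ and proved their pointwise strong consistency. The first, $\hat F_n^0$, is computed from the generators which lie in their own cell. The second uses more data but did worse in their simulations. Bhattacharjee, Gusakova and Hirsch \cite{BGH}, following \cite{BG}, obtained quantitative central limit theorems for the empirical function from which $\hat F_n^0$ is computed. They also proved a functional version where the weights have a bounded density, and they allow negative weights, which we do not. These results do not say how well $F$ can be estimated. Moreover, they require the generators, whereas an image shows only cells. In \cite{JJV2} the configurations which produce a given tessellation were characterized, and a least squares reconstruction was proposed. Consistency of the resulting estimators of $F$ was left open there.

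We determine the best possible asymptotic accuracy and show that it can be reached without the generators. The maximum likelihood estimator $\hat F_n^*$ satisfies, for every $F$,
\[
\sqrt{v_n}\,(\hat F_n^*-F)\Rightarrow\mathbb{B}\circ\sigma^2,\qquad \sigma^2(z)=\int_0^z\frac{\mathrm{d}F(h)}{p(h)},
\]
where $\mathbb B$ is a standard Brownian motion and $p(h)$ is the probability that a generator of weight $h$ has a non-empty cell (Theorem \ref{thm:clt}). This limit is optimal (Theorem \ref{thm:eff}). The estimator $\hat F_n^0$ is not, and its loss can be arbitrarily large (Theorem \ref{thm:thin} and Example \ref{ex}). For cubic windows we construct from the cells alone an estimator which is consistent for every $F$, up to a shift. Where $F$ is differentiable it differs from $\hat F_n^*$, after the shift, by $o_P(v_n^{-1/2})$ (Theorem \ref{thm:cells}). Our reconstruction is different from the one in \cite{JJV2}, about which we make no claim. We also strengthen the consistency theorem of \cite{JJV} for $\hat F_n^0$ itself, to uniform convergence on nearly the whole range of weights which enters the likelihood (Theorem \ref{thm:cons}). This settles the question in \cite{JJV} of global consistency of the stereological estimator based on $\hat F_n^0$ (Theorem \ref{thm:stereo}).

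Our likelihood formula is an instance of the formula for Poisson hulls of Last and Molchanov \cite{LM}, whose framework extends the work of Baldin and Rei\ss{} \cite{BR} on convex hulls. The estimator $\hat F_n^*$ has the form of the Nelson-Aalen estimator \cite{Aalen}. The usual martingale argument is not available, since a generator can be hidden with the help of generators of larger weight. Parametric likelihood methods for the related germination-growth model appear in \cite{CMQ}.

Section \ref{sec:pre} fixes notation, and section \ref{sec:window} describes the law of the data. Maximum likelihood is treated in section \ref{sec:mle}, estimation from the cells in section \ref{sec:cells}, and stereology in section \ref{sec:stereo}. Four technical lemmas are proved in Appendix \ref{app}.

\section{Preliminaries}\label{sec:pre}
Let $d\ge2$. We write $\nu_d$ for Lebesgue measure, $B(x,r)$ and $\bar B(x,r)$ for open and closed balls, and $\kappa_d=\nu_d(B(0,1))$. Fix a non-zero measure $\FF$ on $(0,\infty)$ such that $F(z)=\FF((0,z])$ is finite for all $z$, and put $F=0$ on $(-\infty,0]$. The function $F$ may be unbounded and may have jumps. Stieltjes integrals $\int_a^b$ extend over $(a,b]$, and $m(f)=\int f\dd m$. If $g\ge0$ is non-decreasing and $m$ is a finite signed measure, then
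\begin{equation}\label{eq:layer}
\int_a^b g\dd m=\int_0^{g(b)}m\bigl(\{h\in(a,b]:g(h)>s\}\bigr)\dd s,
\end{equation}
and the sets on the right are intervals.

Let $\eta$ be a Poisson process with intensity measure $\mu=\nu_d\times\FF$. To deal with jumps of $F$, we construct $\eta$ from a unit rate Poisson process on $\RR^d\times(0,F(\infty))$ through the map $(x,u)\mapsto(x,F^{-1}(u))$, where $F^{-1}(u)=\inf\{h:F(h)\ge u\}$. We call $u$ the \emph{label} of the point. Its weight is at most $z$ exactly when $u\le F(z)$. The Mecke equation \cite[Theorem 4.4]{LP} states that for $f\ge0$
\[
\EE\sum_{a_1,\dots,a_k\in\eta\text{ distinct}}f(a_1,\dots,a_k,\eta)=\int\EE f(a_1,\dots,a_k,\eta\cup\{a_1,\dots,a_k\})\dd\mu^k .
\]

As in \cite{JJV}, $(W_n)$ is a convex averaging sequence, that is, an increasing sequence of compact convex sets whose inradii tend to infinity. Put $v_n=\nu_d(W_n)$. We use the spatial ergodic theorem \cite[Section 12.2]{DVJ} in the following form. If a random measure $\xi$ on $\RR^d$ is a translation covariant function of $\eta$ and has finite intensity, then $\xi(W_n)/v_n\to\EE\xi([0,1)^d)$ almost surely. Some almost sure statements will require that
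\begin{equation}\label{eq:growth}
v_n\ge n^a\quad\text{for some $a>0$ and all large $n$,}
\end{equation}
which holds for instance if $W_n=nW_1$.

\section{Poisson-Laguerre tessellations in a window}\label{sec:window}
For a configuration $\varphi$ let $T_\varphi(y)=\min_{(x,h)\in\varphi}(\|y-x\|^2+h)$, and write $T=T_\eta$. The cell of $(x,h)$ is the set of $y$ at which it attains this minimum. Almost surely the non-empty cells of $\eta$ are $d$-dimensional polytopes, they form a locally finite face-to-face tessellation $L(\eta)$, and every $k$-face lies in exactly $d-k+1$ cells. See \cite{LZ,GW} and \cite[Section 2.2]{JJV2}. In particular, cells with a common point share a facet.

The event $\{T(y)\ge t\}$ says that a certain subset of $B(y,\sqrt t)\times(0,t)$ contains no point of $\eta$. Thus
\begin{equation}\label{eq:void}
\PP(T(y)\ge t)=e^{-\Lambda(t)},\qquad\Lambda(t)=\kappa_d\int_0^t(t-h)^{d/2}\dd F(h).
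\end{equation}
The function $\Lambda$ is continuous and satisfies $\Lambda(ct)\le c\Lambda(t)$ for $0\le c\le1$, so it grows at least linearly. Moreover $\sqrt T$ is 1-Lipschitz, being a minimum of such functions. The Borel-Cantelli lemma, applied on $\mathbb Z^d$, gives almost surely
\begin{equation}\label{eq:log}
T(y)=O(\log\|y\|),\qquad\|y\|\to\infty.
\end{equation}

Until section \ref{sec:cells}, the data are the set $\eta_n$ of generators whose cells meet $W_n$. Define
\[
R_n(x)=\max_{y\in W_n}\bigl(T(y)-\|y-x\|^2\bigr),\qquad Y_n(h)=\nu_d\{x\in\RR^d:R_n(x)\ge h\},\qquad\tau_n=\max_{W_n}T.
\]
All three are functions of the data, and
\begin{equation}\label{eq:visible}
\eta_n=\{(x,h)\in\eta:h\le R_n(x)\}.
\end{equation}
So $Y_n(h)$ is the volume of the set of locations at which an additional generator of weight $h$ would have been seen. It is non-increasing and vanishes for $h>\tau_n$.

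Define $R$ like $R_n$ with $\RR^d$ in place of $W_n$, and let $p(h)=\PP(R(0)\ge h)$. Since $R\ge T>0$, we have $p\ge e^{-\Lambda}>0$ and $p(0)=1$. By the Mecke equation, the generators with non-empty cells have intensity measure $p(h)\dd x\dd F(h)$. Finally, let $A_n$ be the restriction of $\mu$ to $\{(x,h):h\le R_n(x)\}$, which is a finite measure, and put $M_n=\eta_n-A_n$. We use the same symbols for the labelled versions of these measures.

\begin{lemma}\label{lem:lik}
For a finite configuration $\varphi$, let $\varphi_n$, $R_n(\cdot\,;\varphi)$ and $Y_n(\cdot\,;\varphi)$ be the objects above computed from $\varphi$. For measurable $\Phi\ge0$,
\begin{equation}\label{eq:janossy}
\EE\Phi(\eta_n)=\sum_{k\ge1}\frac1{k!}\int\Phi(\varphi)\one\{\varphi_n=\varphi\}\exp\Bigl(-\int_0^\infty Y_n(h;\varphi)\dd F(h)\Bigr)\mu^k(\mathrm d\varphi).
\end{equation}
Let $f$ be a bounded measurable function of location and label, and let $\PP_f$ be the law under which the intensity is multiplied by $e^f$. The law of $\eta_n$ under $\PP_f$ has density
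\[
\mathcal L_n(f)=\exp\bigl(M_n(f)-A_n(e^f-1-f)\bigr)
\]
with respect to its law under $\PP$. In particular $\EE\mathcal L_n(f)=1$.
\end{lemma}

Formula \eqref{eq:janossy} is a case of \cite[Theorem 3.2]{LM}. We include the short proof.

\begin{proof}
Let $\varphi\subset\eta$ be finite and non-empty. Then $\eta_n=\varphi$ if and only if $\varphi_n=\varphi$ and $\eta\setminus\varphi$ has no point in $\{(x,h):h\le R_n(x;\varphi)\}$. Indeed, either side implies $T=T_\varphi$ on $W_n$, and then the two sides agree by \eqref{eq:visible}. Summing over $\varphi$ and applying the Mecke equation gives \eqref{eq:janossy}. The same argument applies to labelled points, and under $\PP_f$, where $\eta_n$ is again finite and non-empty. The ratio of the two densities is $\exp(\eta_n(f)-A_n(e^f-1))=\mathcal L_n(f)$.
\end{proof}

The next lemma shows that edge effects are negligible in the law of large numbers. Its proof is in Appendix \ref{app}.

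\begin{lemma}\label{lem:lln}
Let $\Delta_n=\{x\in W_n:R_n(x)\ne R(x)\}\cup\{x\notin W_n:R_n(x)\ge0\}$. Almost surely, for every $z$, we have $\nu_d(\Delta_n)+\eta(\Delta_n\times(0,z])=o(v_n)$ and
\[
\sup_{h\ge0}\Bigl|\frac{Y_n(h)}{v_n}-p(h)\Bigr|\to0,\qquad\sup_{h\le z}\Bigl|\frac{\eta_n(\RR^d\times(0,h])}{v_n}-\int_0^hp\dd F\Bigr|\to0.
\]
In particular, the event $\Omega_n=\{Y_n(0)\le2v_n\}$ occurs for all large $n$.
\end{lemma}

\section{Inference via the likelihood}\label{sec:mle}
\subsection{Definition of an estimator}
Write $\eta_n=\{(x_i,h_i)\}$. By \eqref{eq:janossy}, the nonparametric likelihood is
\[
\FF\mapsto\prod_i\FF(\{h_i\})\,\exp\Bigl(-\int_0^\infty Y_n\dd F\Bigr).
\]
Almost surely the cell of $(x_i,h_i)$ contains a point $y\in W_n$ other than $x_i$. Then $R_n\ge h_i$ on $\bar B(y,\|y-x_i\|)$, so $Y_n(h_i)>0$. Mass outside the observed weights cannot increase the likelihood. A weight $h$ which is observed $k$ times and receives mass $a$ contributes the factor $a^ke^{-aY_n(h)}$, which is maximal at $a=k/Y_n(h)$. This leads to the following estimator.

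\begin{definition}[Maximum likelihood estimator of $F$]
\begin{equation}\label{eq:mle}
\hat F_n^*(z)=\sum_{(x,h)\in\eta_n}\frac{\one\{h\le z\}}{Y_n(h)}.
\end{equation}
\end{definition}

The function $y\mapsto T(y)-\|y-x\|^2$ is concave, and affine on each cell. If $W_n$ is a polytope, the maximum defining $R_n$ may therefore be taken over the set $\mathcal V_n$ of vertices of the polytopes $C\cap W_n$, $C\in L(\eta)$. Then $Y_n(h)$ is the volume of the finite union of the balls $\bar B(y,\sqrt{T(y)-h})$ with $y\in\mathcal V_n$ and $T(y)\ge h$.

We compare $\hat F_n^*$ with the first estimator of \cite{JJV}. Let $v_n\hat G_n(z)$ be the number of $(x,h)\in\eta$ with $x\in W_n$ and $h\le\min\{z,T(x)\}$. Then $\hat F_n^0$ is the step function determined recursively by
\[
\mathrm d\hat F_n^0(h)=\exp\Bigl(\kappa_d\int_0^h(h-s)^{d/2}\dd\hat F_n^0(s)\Bigr)\dd\hat G_n(h).
\]
It is a function of $\eta_n$. It will be convenient to write
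\begin{equation}\label{eq:thin}
\mathrm d\hat F_n^0=e^{D_n}\dd\check F_n,\qquad\check F_n(z)=\int_0^ze^\Lambda\dd\hat G_n,\qquad D_n(h)=\kappa_d\int_0^h(h-s)^{d/2}\dd(\hat F_n^0-F)(s).
\end{equation}
By \eqref{eq:void} and the Mecke equation, $\EE\check F_n=F$.

\subsection{Consistency}
The likelihood does not involve $\FF$ beyond $\tau_n$. We show that both estimators are uniformly consistent almost up to this point. For large $n$, define $t_n$ by $\Lambda(t_n)=\log v_n$. The next two lemmas are proved in Appendix \ref{app}.

\begin{lemma}\label{lem:range}
Let $0<c<1$. Then $t_n\to\infty$, $t_n=O(\log v_n)$ and $t_n^{d/2}F(ct_n)=O(\log v_n)$. Almost surely, $\tau_n/t_n\to1$ and $Y_n(ct_n)\ge v_n^{1-c}/4$ for all large $n$.
\end{lemma}

\begin{lemma}\label{lem:thin}
Let $0<c<1$ and $0<\gamma<(1-c)/2$. Then
\[
v_n^\gamma\sup_{z\le ct_n}\bigl(|\check F_n(z)-F(z)|+|\hat F_n^0(z)-F(z)|\bigr)\to0
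\]
in probability, and almost surely under \eqref{eq:growth}.
\end{lemma}

For $\hat F_n^*$ we use the following substitute for a martingale maximal inequality.

\begin{lemma}\label{lem:max}
Let $B\subset\RR^d$ be a Borel set, $0<\theta\le1$ and $z>0$. Outside an event of probability at most $(v_nF(z)+2)^2e^{-(\log v_n)^2}$, on $\Omega_n$ all intervals $I\subset(0,z]$ satisfy
\[
|M_n(B\times I)|\le\theta A_n(B\times I)+\theta^{-1}(\log v_n)^2+8.
\]
\end{lemma}

\begin{proof}
Cover the labels $(0,F(z)]$ by a grid with spacing $1/v_n$ and at most $v_nF(z)+2$ points. For an interval $J$ with endpoints in the grid, apply Markov's inequality to $\mathcal L_n(\pm\theta\one_{B\times J})$. Since $e^x-1-x\le x^2$ for $|x|\le1$, outside an event of the stated probability all such $J$ satisfy
\[
|M_n(B\times J)|\le\theta A_n(B\times J)+\theta^{-1}(\log v_n)^2.
\]
The labels of the weights in $I$ form an interval. It lies between two grid intervals, each differing from it by a set of length at most $2/v_n$. On $\Omega_n$ such a set has $A_n$-measure at most 4. As $\eta_n$ is a non-negative measure, the claim follows.
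\end{proof}

\begin{theorem}[Consistency]\label{thm:cons}
\textup{(a)} Almost surely, $\hat F_n^*\to F$ uniformly on bounded intervals.

\textup{(b)} Let $\bar F_n$ be $\hat F_n^*$ or $\hat F_n^0$, let $0<c<1$ and $0<\gamma<(1-c)/2$. Then
\[
v_n^\gamma\sup_{z\le c\tau_n}|\bar F_n(z)-F(z)|\to0
\]
in probability, and almost surely under \eqref{eq:growth}.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:lln}, replacing $Y_n$ by $v_np$ in \eqref{eq:mle} causes an error which tends to zero uniformly on bounded intervals. Part (a) then follows from the same lemma and \eqref{eq:layer} with $g=1/p$.

In (b) we may increase $c$ slightly, so by Lemma \ref{lem:range} we may replace $\tau_n$ by $t_n$. Lemma \ref{lem:thin} then covers $\hat F_n^0$. If $Y_n(z)>0$, then
\begin{equation}\label{eq:error}
\hat F_n^*(z)-F(z)=M_n(\one_{(0,z]}/Y_n),
\end{equation}
because $A_n(\one_{(0,z]}/Y_n)=F(z)$. Apply Lemma \ref{lem:max} on $(0,ct_n]$ with $B=\RR^d$ and $\theta=v_n^{-(1-c)/2}$. The exceptional probabilities tend to zero, and are summable under \eqref{eq:growth}. Outside these events, for large $n$, formula \eqref{eq:layer} with $g=1/Y_n$ and Lemma \ref{lem:range} give
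\[
\sup_{z\le ct_n}|\hat F_n^*(z)-F(z)|\le\theta F(ct_n)+\frac{\theta^{-1}(\log v_n)^2+8}{Y_n(ct_n)}=O\bigl(v_n^{-(1-c)/2}(\log v_n)^2\bigr).\qedhere
\]
\end{proof}

\subsection{Asymptotic normality and efficiency}
Let $\mathcal G$ be the space of bounded measurable functions of the weight which have bounded support. Put
\[
\langle g,g'\rangle=\int gg'p\dd F,\qquad\sigma^2(z)=\int_0^z\frac{\mathrm dF}{p}.
\]
Weak convergence in $\ell^\infty[0,z_0]$ is understood as in \cite{VW}.

\begin{theorem}[Asymptotic normality of $\hat F_n^*$]\label{thm:clt}
For $g\in\mathcal G$ we have $v_n^{-1/2}M_n(g)\Rightarrow N(0,\langle g,g\rangle)$. For every $z_0>0$, uniformly in $z\le z_0$,
\begin{equation}\label{eq:linear}
\sqrt{v_n}\bigl(\hat F_n^*(z)-F(z)\bigr)=v_n^{-1/2}M_n(\one_{(0,z]}/p)+o_P(1),
\end{equation}
and this process converges weakly in $\ell^\infty[0,z_0]$ to $\mathbb B\circ\sigma^2$.
\end{theorem}

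\begin{proof}
If $f$ is a function of the label with $|f|\le1$, then $\EE\mathcal L_n(f)=1$ implies
\begin{equation}\label{eq:mgf}
\EE\bigl(e^{M_n(f)}\one_{\Omega_n}\bigr)\le\exp\Bigl(2v_n\int f(u)^2\dd u\Bigr).
\end{equation}
Let $X_n=v_n^{-1/2}M_n(g)$, $\theta\in\RR$ and $f_n=\theta g/\sqrt{v_n}$. By Lemma \ref{lem:lln},
\begin{equation}\label{eq:lan}
\mathcal L_n(f_n)=e^{\theta X_n-a_n},\qquad0\le a_n=\int(e^{f_n}-1-f_n)Y_n\dd F\to\tfrac12\theta^2\langle g,g\rangle\quad\text{a.s.}
\end{equation}
For large $n$, under $\PP_{f_n}$ the process contains a Poisson process with intensity measure $\mu/2$. Adding points can only decrease $Y_n(0)$. Lemma \ref{lem:lln} for $F/2$ therefore gives
\[
\EE\bigl(e^{\theta X_n-a_n}\one_{\Omega_n}\bigr)=\PP_{f_n}(\Omega_n)\to1.
\]
By \eqref{eq:mgf} the variables $e^{\theta X_n}\one_{\Omega_n}$ are bounded in $L^2$, while $e^{-a_n}$ converges in $L^2$ to a constant. Hence $\EE(e^{\theta X_n}\one_{\Omega_n})\to\exp(\theta^2\langle g,g\rangle/2)$ for all $\theta$, which proves the first claim. By linearity, the convergence is joint for finitely many $g$.

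For tightness we may assume $F(z_0)>0$. For $0\le u\le F(z_0)$, let $\MM_n(u)$ be $v_n^{-1/2}$ times the $M_n$-measure of the points with label at most $u$. If $u'-u\ge1/v_n$, then \eqref{eq:mgf} with $f=\pm(v_n(u'-u))^{-1/2}\one_{(u,u']}$ yields
\[
\EE\bigl(|\MM_n(u')-\MM_n(u)|^4\one_{\Omega_n}\bigr)\le C(u'-u)^2.
\]
Interpolate $\MM_n\one_{\Omega_n}$ linearly on an equidistant grid with spacing between $1/v_n$ and $2/v_n$. By Kolmogorov's criterion these interpolations are tight in $C[0,F(z_0)]$. On $\Omega_n$ each grid step has $A_n$-measure at most 4. So for $u$ between neighbouring grid points $u_j<u_{j+1}$,
\[
\MM_n(u_j)-4v_n^{-1/2}\le\MM_n(u)\le\MM_n(u_{j+1})+4v_n^{-1/2}.
\]
Thus $\MM_n$ is asymptotically uniformly equicontinuous in probability. By \eqref{eq:layer}, so is the process on the right of \eqref{eq:linear}, with respect to the totally bounded semimetric $|F(z)-F(z')|$. Its limiting covariance is $\sigma^2(\min\{z,z'\})$, so it converges to $\mathbb B\circ\sigma^2$.

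It remains to prove \eqref{eq:linear}. The non-decreasing functions $k_n=(v_n/Y_n)\circ F^{-1}$ converge uniformly on $(0,F(z_0)]$ to $k=(1/p)\circ F^{-1}$. Let $\MM_n^m$ be the discretization of $\MM_n$ into $m$ equal steps. By \eqref{eq:layer},
\[
\sup_u\Bigl|\int_0^u(k_n-k)\dd\MM_n\Bigr|\le2m\|k_n-k\|_\infty\|\MM_n\|_\infty+2(\|k_n\|_\infty+\|k\|_\infty)\|\MM_n-\MM_n^m\|_\infty.
\]
Let $n\to\infty$, then $m\to\infty$, and use \eqref{eq:error}.
\end{proof}

By Lemma \ref{lem:lln}, $\hat\sigma_n^2(z)=v_n\sum_{h_i\le z}Y_n(h_i)^{-2}$ is consistent for $\sigma^2(z)$. If $c_\alpha$ is the upper $\alpha$-quantile of $\sup_{[0,1]}|\mathbb B|$, then $\hat F_n^*\pm c_\alpha\hat\sigma_n(z_0)/\sqrt{v_n}$ is therefore a confidence band on $[0,z_0]$ of asymptotic level at least $1-\alpha$.

For $g\in\mathcal G$ define $\mathrm dF_{n,g}=e^{g/\sqrt{v_n}}\dd F$, and let $\PP_{n,g}$ be the corresponding law of $\eta_n$. An estimator $S_n=S_n(\eta_n)$ is called regular if $\sqrt{v_n}(S_n-F_{n,g})$ has, under $\PP_{n,g}$, a tight limit law which does not depend on $g$.

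\begin{theorem}[Efficiency of $\hat F_n^*$]\label{thm:eff}
\textup{(a)} The estimator $\hat F_n^*$ is regular in $\ell^\infty[0,z_0]$. The limit law of any regular estimator is that of $\mathbb B\circ\sigma^2$ plus an independent term.

\textup{(b)} Let $\ell:[0,\infty)\to[0,\infty)$ be continuous and non-decreasing with $\ell(0)=0$. Every sequence of estimators $S_n$ of $F(z)$ satisfies
\[
\sup_{\mathcal G_0\subset\mathcal G\text{ finite}}\liminf_{n\to\infty}\max_{g\in\mathcal G_0}\EE_{n,g}\,\ell\bigl(\sqrt{v_n}\,|S_n-F_{n,g}(z)|\bigr)\ge\EE\,\ell\bigl(|\mathbb B(\sigma^2(z))|\bigr).
\]
For bounded $\ell$, equality holds for $S_n=\hat F_n^*(z)$.
\end{theorem}

\begin{proof}
We use the convolution theorem and the local asymptotic minimax theorem \cite[Theorems 3.11.2 and 3.11.5]{VW}. They have two hypotheses. First, $\log(\mathrm d\PP_{n,g}/\mathrm d\PP_{n,0})+\langle g,g\rangle/2$ should converge in finite-dimensional distributions to a centered Gaussian process with covariance $\langle\cdot,\cdot\rangle$. This holds by \eqref{eq:lan} and Theorem \ref{thm:clt}. Second, $\sqrt{v_n}(F_{n,g}-F)$ should converge to a continuous linear function of $g$. Indeed, uniformly in $z\le z_0$,
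\[
\sqrt{v_n}\bigl(F_{n,g}(z)-F(z)\bigr)\to\int_0^zg\dd F=\langle g,g_z\rangle,\qquad g_z=\one_{(0,z]}/p.
\]
The two theorems give the decomposition in (a) and the bound in (b) for the Gaussian process with covariance $\langle g_z,g_{z'}\rangle$, which is $\mathbb B\circ\sigma^2$. By \eqref{eq:linear} and Le Cam's third lemma, passing to $\PP_{n,g}$ shifts the limit of $\sqrt{v_n}(\hat F_n^*-F)$ by $z\mapsto\langle g,g_z\rangle$. Hence $\hat F_n^*$ is regular, which also gives equality in (b).
\end{proof}

\begin{remark}
In \cite{JJV} one observes the generators located in $W_n$ which have non-empty cells, together with these cells. Let $W_n=[-n,n]^d$. By \eqref{eq:log}, with probability tending to one those data can be computed from ours for the cube of half-width $n+\log n$, and they determine ours for half-width $n-\log n$. Comparison with $\mu/2$ shows the same under $F_{n,g}$. All three cubes have volume $v_n(1+o(1))$, so the same bound holds and is attained in that sampling scheme.
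\end{remark}

\subsection{Comparison with the thinning estimator}
Normal approximation for $\hat G_n$ is studied in \cite{BGH}. The main point of the next theorem is the lower bound for the variance.

\begin{theorem}[Inefficiency of $\hat F_n^0$]\label{thm:thin}
If $F(z)>0$, then $\sqrt{v_n}(\hat F_n^0(z)-F(z))\Rightarrow N(0,\sigma_0^2(z))$ for a number $\sigma_0^2(z)$ which satisfies
\[
\sigma_0^2(z)\ge\int_0^ze^\Lambda\dd F\ge\sigma^2(z).
\]
The second inequality is strict unless the restriction of $\FF$ to $(0,z]$ is a single atom.
\end{theorem}

\begin{proof}
Let $w$ be the solution on $[0,z]$ of
\begin{equation}\label{eq:volterra}
w(h)=1+\kappa_d\int_h^z(s-h)^{d/2}w(s)\dd F(s)
\end{equation}
given by the Neumann series, whose $j$-th term is at most $(\kappa_dz^{d/2}F(z))^j/j!$. It is bounded, positive and non-increasing. Integrating \eqref{eq:volterra} against $\mathrm d(\hat F_n^0-F)$ and using \eqref{eq:thin}, we find
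\begin{align*}
\hat F_n^0(z)-F(z)&=\int_0^zw\dd(\hat F_n^0-F)-\int_0^zwD_n\dd F\\
&=\int_0^zw\dd(\check F_n-F)+\int_0^zwD_n\dd(\check F_n-F)+\int_0^zw(e^{D_n}-1-D_n)\dd\check F_n.
\end{align*}
Integration by parts gives $D_n(h)=\frac d2\kappa_d\int_0^h(\hat F_n^0-F)(s)(h-s)^{d/2-1}\dd s$. So the supremum and the total variation of $D_n$ on $[0,z]$ are $O(\sup_{[0,z]}|\hat F_n^0-F|)$. By Lemma \ref{lem:thin} with $c=\gamma=1/4$, the last two terms above are $o_P(v_n^{-1/2})$. The first term is $(X_n-\EE X_n)/v_n$, where
\[
X_n=\sum_{(x,h)\in\eta}w(h)k(x,h),\qquad k(x,h)=e^{\Lambda(h)}\one\{x\in W_n,\ h\le z,\ h\le T(x)\}.
\]
The contributions of the unit lattice cubes to $X_n$ have finite range of dependence and bounded moments. Apart from $o(v_n)$ boundary cubes they come from a stationary field. Hence $\Var(X_n)/v_n$ converges to a limit $\sigma_0^2(z)$, and the central limit theorem for finitely dependent fields \cite{CS} gives the asserted convergence.

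For the lower bound let $V_n=\eta(k)-\mu(k)$, and let $\partial_a$ denote the change caused by adding the point $a$ to $\eta$. The Mecke equation gives $\EE V_n=0$ and
\[
\EE(X_nV_n)=\EE\int k(a)\,\partial_aX_n\,\mu(\mathrm da),\qquad\EE V_n^2=\EE\mu(k^2)+\EE\iint\partial_ak(b)\,\partial_bk(a)\,\mu(\mathrm da)\mu(\mathrm db).
\]
The double integral vanishes, because $k(x,h)$ depends only on points of weight less than $h$. Thus $\EE V_n^2=v_n\int_0^ze^\Lambda\dd F$.

Let $a=(x,h)\in W_n\times(0,z]$. Adding $a$ creates the term $w(h)k(a)$ in $X_n$ and removes the terms of those $(x',s)$ with $\|x-x'\|^2<s-h$. Since $\EE k$ is the indicator of $W_n\times(0,z]$,
\[
\EE\partial_aX_n\ge w(h)-\kappa_d\int_h^z(s-h)^{d/2}w(s)\dd F(s)=1.
\]
Moreover $\partial_aX_n\le0$ when $k(a)=0$. Therefore $\EE(k(a)\partial_aX_n)\ge e^{\Lambda(h)}\EE\partial_aX_n\ge e^{\Lambda(h)}$, and so $\Cov(X_n,V_n)\ge\Var V_n$. The Cauchy-Schwarz inequality yields $\Var X_n\ge\Var V_n$, which gives the first inequality.

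The second inequality follows from $p\ge e^{-\Lambda}$. For strictness it suffices to show that $p(h)>e^{-\Lambda(h)}$ whenever $F(h-)>0$. Let $E_y=\{(x,s):\|x\|^2-2x\cdot y<h-s\}$. Then $\eta(E_y)=0$ implies $R(0)\ge h$, and $\{\eta(E_0)=0\}=\{T(0)\ge h\}$. For $y\ne0$ we have $\mu(E_y)<\infty$ and $\mu(E_0\setminus E_y)>0$. Hence $\PP(\eta(E_y)=0,\ \eta(E_0)>0)>0$.
\end{proof}

\begin{example}\label{ex}
Let $\FF=a\delta_1+b\delta_2$ with $a,b>0$, and $z=2$. Then $X_n=(1+\kappa_db)N_1+e^{a\kappa_d}N_2$. Here $N_1$ counts the points of weight 1 in $W_n$. Given all points of weight 1, $N_2$ is Poisson with mean $bV$, where $V$ is the volume of the part of $W_n$ not covered by unit balls around them. With $\omega(x)=\nu_d(B(0,1)\cap B(x,1))$,
\[
\EE V=v_ne^{-a\kappa_d},\qquad\frac{\Cov(N_1,V)}{v_n}\to-a\kappa_de^{-a\kappa_d},\qquad\frac{\Var V}{v_n}\to e^{-2a\kappa_d}\int(e^{a\omega}-1)\dd\nu_d.
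\]
Since $\int\omega\dd\nu_d=\kappa_d^2$, we obtain
\[
\sigma_0^2(2)=a+be^{a\kappa_d}+b^2\int(e^{a\omega}-1-a\omega)\dd\nu_d,\qquad\sigma^2(2)\le a+be^{a\kappa_d}.
\]
So $\sigma_0^2(2)/\sigma^2(2)\to\infty$ as $b\to\infty$.
\end{example}

\section{Inference via the cells alone}\label{sec:cells}
\subsection{Definition of an estimator}
In this section $W_n=[-n,n]^d$ and $W_n^+=[-n-\log n,n+\log n]^d$. We observe only the sets $C\cap W_n^+$, $C\in L(\eta)$. Adding a constant to all weights does not change the cells, so $F$ can at best be recovered up to a shift of its argument.

Choose a finite configuration $\varphi\subset\RR^d\times\RR$, with one generator for each observed set, which reproduces these sets. The true generators are one possible choice. The next lemma describes the others. It is a local version of \cite[Theorem 2]{JJV2}, and the proof uses the same idea.

\begin{lemma}\label{lem:rigid}
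Almost surely, for all large $n$ and every such $\varphi$, there is an $a>0$ such that $T_\varphi(y)-\|y\|^2-a(T(y)-\|y\|^2)$ is affine on the union of the cells which meet $W_n$.
\end{lemma}

\begin{proof}
Two points of $W_n^+$ in the same cell are at distance at most $2\max_{W_n^+}\sqrt T=O(\sqrt{\log n})$. So for large $n$ every cell which meets $W_n$ lies in the interior of $W_n^+$. Let $x_i$ and $x_i'$ be the locations which $\eta$ and $\varphi$ assign to the cell $C_i$. If $C_i$ and $C_j$ share a facet which meets the interior of $W_n^+$, comparing its normals gives $x_i'-x_j'=a_{ij}(x_i-x_j)$ with $a_{ij}>0$.

Let $C_i$ meet $W_n$. Each of its $(d-2)$-faces lies in exactly three cells $C_i,C_j,C_k$, whose locations are not collinear. Adding the three relations gives $a_{ij}=a_{jk}=a_{ki}$. The facets of $C_i$ are connected through its $(d-2)$-faces, and the cells meeting $W_n$ are connected through facets. So all their factors $a_{ij}$ have a common value $a$. The function in the lemma is continuous and has the same gradient $-2(x_i'-ax_i)$ on all these cells.
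\end{proof}

A wrong choice of $\varphi$ thus rescales the stationary field $T$ and adds a quadratic trend to it. We remove this trend by regression. Let $\Pi_n$ be the orthogonal projection in $L^2(W_n)$ onto the span of $1,y_1,\dots,y_d,\|y\|^2$, and write
\[
P(y)=\Pi_nT_\varphi(y)=\alpha\|y\|^2+2\beta\cdot y+\beta_0.
\]
If $\alpha<1$, put $\lambda=1/(1-\alpha)$ and transform each $(x,h)$ into
\[
\tilde x=\lambda(x+\beta),\qquad\tilde h=\lambda(h-P(x))-\|\tilde x-x\|^2.
\]
Comparing the non-constant terms and the values at $y=x$ shows that
\begin{equation}\label{eq:transform}
\|y-\tilde x\|^2+\tilde h=\lambda\bigl(\|y-x\|^2+h-P(y)\bigr).
\end{equation}
Hence the transformed configuration $\tilde\varphi$ has the same cells, and $T_{\tilde\varphi}=\lambda(T_\varphi-\Pi_nT_\varphi)$.

\begin{definition}[Cell-based estimator of $F$]
Let $\tilde F_n$ be the function on $\RR$ obtained by computing \eqref{eq:mle}, with window $W_n$, from $\tilde\varphi$ instead of $\eta$. Terms with a zero denominator are omitted. If $\alpha\ge1$, put $\tilde F_n=0$.
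\end{definition}

Passing from the true generators to $\varphi$ multiplies both $1-\alpha$ and $T_\varphi-\Pi_nT_\varphi$ by the factor $a$ of Lemma \ref{lem:rigid}. So for large $n$ the estimator does not depend on the choice of $\varphi$, and in its analysis we take the true generators.

\subsection{Consistency and efficiency}
Let $\bar T_n=v_n^{-1}\int_{W_n}T\dd\nu_d$ and $m_F=\EE T(0)=\int_0^\infty e^{-\Lambda(t)}\dd t$. Put
\[
q_n=\Pi_nT-\bar T_n,\qquad\varepsilon_n=\max_{W_{2n}}|q_n|.
\]
Let $\UU$ be the uniform distribution on $[-1,1]^d$, and let $1,\phi_1,\dots,\phi_{d+1}$ be an orthonormal basis in $L^2(\UU)$ of the span of $1,y_1,\dots,y_d,\|y\|^2$. Then
\begin{equation}\label{eq:q}
q_n(y)=\sum_jb_{n,j}\phi_j(y/n),\qquad b_{n,j}=\frac1{v_n}\int_{W_n}\phi_j(y/n)T(y)\dd y,\qquad\int\phi_j\dd\UU=0.
\end{equation}
The variables $T(0)$ and $T(y)$ become independent when truncated at $\|y\|^2/4$. By \eqref{eq:void} their covariance is thus integrable in $y$. So $b_{n,j}$, $\varepsilon_n$ and $\bar T_n-m_F$ have second moments $O(1/v_n)$. They are therefore $O_P(v_n^{-1/2})$, and they tend to zero almost surely because $\sum1/v_n<\infty$. By equivalence of norms on polynomials, $b_{n,j}=O(\varepsilon_n)$, $\alpha=O(\varepsilon_n/n^2)$ and $\|\nabla q_n\|=O(\varepsilon_n/n)$ on $W_{2n}$.

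The errors in the reconstructed weights are thus of the same order as the statistical error. They will cancel because $q_n$ has mean zero. To see this, we express $\tilde F_n$ in the true generators. We have $\tilde x-x=\lambda\nabla q_n(x)/2$, and so
\[
\tilde h=\lambda\bigl(h-\tilde q_n(x)-\bar T_n\bigr),\qquad\tilde q_n=q_n+\tfrac\lambda4\|\nabla q_n\|^2.
\]
On $W_{2n}$ we have $\tilde q_n=q_n+O(\varepsilon_n^2/n^2)$. Taking $h=T(y)-\|y-x\|^2$ in \eqref{eq:transform} and maximizing over $y\in W_n$ gives $R_n(\tilde x;\tilde\varphi)=\lambda(R_n(x)-\tilde q_n(x)-\bar T_n)$. Consequently
\begin{equation}\label{eq:rep}
\tilde F_n(z-\bar T_n)=\lambda^{-d}\sum_{(x_i,h_i)\in\eta_n}\frac{\one\{h_i\le z'+\tilde q_n(x_i)\}}{Z_n(h_i-\tilde q_n(x_i))},\qquad Z_n(s)=\nu_d\{x:R_n(x)\ge s+\tilde q_n(x)\},
\end{equation}
where $z'=\bar T_n+(z-\bar T_n)/\lambda=z+O(\varepsilon_n/n^2)$ for bounded $z$.

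Both $T$ and $T_{\tilde\varphi}$ are $O(\log n)$ on $W_n$. For large $n$, the cube $W_n^+$ therefore contains all $x_i$, the set $\{R_n\ge-2\}$, and the set defining $Z_n(s)$ for $s\ge-1$. Hence $Y_n/v_n\to1=p$ uniformly on $[-2,0]$, and
\begin{equation}\label{eq:sandwich}
Y_n(s+2\varepsilon_n)\le Z_n(s)\le Y_n(s-2\varepsilon_n),\qquad s\ge-1.
\end{equation}
The following lemma sharpens these bounds. It is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:perturb}
Let $z>0$.

\textup{(a)} On $[-2,z]$ the function $Y_n$ has a Lipschitz constant which is $O_P(v_n)$. In particular, $p$ is continuous.

\textup{(b)} For every $\delta>0$ there is a deterministic step function $\vartheta$ on $[0,z]$ such that, with probability tending to one,
\[
|Z_n(h-s)-Y_n(h)+v_n\vartheta(h)s|\le\delta v_n\varepsilon_n\qquad\text{for all }h\in[0,z],\ |s|\le2\varepsilon_n.
\]
\end{lemma}

We also need a weighted form of the ergodic theorem. For $\xi$ as in section \ref{sec:pre},
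\begin{equation}\label{eq:weighted}
\frac1{v_n}\int_{W_n}\phi(x/n)\,\xi(\mathrm dx)\to\EE\xi([0,1)^d)\int\phi\dd\UU\quad\text{in probability.}
\end{equation}
By stationarity this holds if $\phi$ is the indicator of a box, and by approximation it holds for continuous $\phi$.

\begin{theorem}[Consistency and accuracy of $\tilde F_n$]\label{thm:cells}
\textup{(a)} Almost surely, $\tilde F_n(z-m_F)\to F(z)$ at every continuity point $z$ of $F$. For every $z_0$ there are random variables $\rho_n=O_P(v_n^{-1/2})$ such that
\[
F(z-\rho_n)-\rho_n\le\tilde F_n(z-m_F)\le F(z+\rho_n)+\rho_n\qquad\text{for all }|z|\le z_0.
\]

\textup{(b)} If $F$ is differentiable at $z>0$, then
\[
\tilde F_n(z-\bar T_n)-\hat F_n^*(z)=o_P(v_n^{-1/2}).
\]
This holds uniformly on any compact set $K\subset(0,\infty)$ in a neighbourhood of which $F$ is continuously differentiable.
\end{theorem}

\begin{proof}
Denote the denominators in \eqref{eq:rep} by $Z_{n,i}$. By \eqref{eq:sandwich}, $Z_{n,i}$ lies between $Y_n(h_i+4\varepsilon_n)$ and $Y_n(h_i-4\varepsilon_n)$. By Lemmas \ref{lem:lln} and \ref{lem:perturb}(a), uniformly over bounded $h_i$, the ratio $Z_{n,i}/Y_n(h_i)$ tends to one almost surely and equals $1+O_P(v_n^{-1/2})$. For bounded $z$ and large $n$ we obtain
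\[
(1-r_n)\hat F_n^*(z-3\varepsilon_n)\le\tilde F_n(z-\bar T_n)\le(1+r_n)\hat F_n^*(z+3\varepsilon_n),
\]
where $r_n\to0$ almost surely and $r_n=O_P(v_n^{-1/2})$. The same two properties hold for $\varepsilon_n$ and $\bar T_n-m_F$. Part (a) now follows from Theorems \ref{thm:cons}(a) and \ref{thm:clt}.

For (b), note that $\lambda^{-d}=1+o_P(v_n^{-1/2})$. It suffices to show that the sums
\[
S_1=\sum_{h_i\le z}\frac{Y_n(h_i)-Z_{n,i}}{Y_n(h_i)Z_{n,i}},\qquad S_2=\sum_i\frac{\one\{h_i\le z'+\tilde q_n(x_i)\}-\one\{h_i\le z\}}{Z_{n,i}}
\]
are $o_P(v_n^{-1/2})$. All estimates below are uniform in $z\in K$.

Apply Lemma \ref{lem:perturb}(b) with $h=h_i$ and $s=\tilde q_n(x_i)$. Together with Lemma \ref{lem:lln} and \eqref{eq:q}, this gives
\[
\Bigl|S_1-\sum_jb_{n,j}\,\frac1{v_n}\sum_{h_i\le z}\phi_j(x_i/n)\frac{\vartheta(h_i)}{p(h_i)^2}\Bigr|\le(C\delta+o_P(1))\varepsilon_n,
\]
with $C$ independent of $\delta$. By Lemma \ref{lem:lln}, the inner sums may be taken over the generators in $W_n$ with non-empty cells, at a cost of $o(v_n)$. By \eqref{eq:weighted} and $\int\phi_j\dd\UU=0$, they are then $o_P(v_n)$. This is uniform in $z$ by the Glivenko-Cantelli argument, after splitting $\phi_j$ and $\vartheta$ into positive and negative parts. Since $\delta$ is arbitrary, $S_1=o_P(v_n^{-1/2})$.

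For $S_2$, let $\zeta_n$ be the measure with mass $v_n^{-1/2}$ at each point $(x_i/n,\sqrt{v_n}(h_i-z))$. Fix a box $B\subset\RR^d$ and a bounded interval $I$, and put $I_n=z+v_n^{-1/2}I$. By Lemma \ref{lem:lln}, \eqref{eq:weighted} and the continuity of $p$,
\[
A_n(nB\times I_n)=v_n\bigl(\UU(B)p(z)+o_P(1)\bigr)\FF(I_n).
\]
Differentiability gives $\sqrt{v_n}\,\FF(I_n)\to F'(z)\nu_1(I)$. Lemma \ref{lem:max} with $\theta=v_n^{-1/4}$ shows that $M_n(nB\times I_n)=o_P(\sqrt{v_n})$. Therefore
\begin{equation}\label{eq:zeta}
\zeta_n(B\times I)\to p(z)F'(z)\,\UU(B)\nu_1(I)\quad\text{in probability.}
\end{equation}
Put $g_n(y)=\sqrt{v_n}(\tilde q_n(ny)+z'-z)$ for $y\in[-2,2]^d$. The positive and negative terms of $S_2$ correspond to the atoms of $\zeta_n$ in $\{(y,s):0<s\le g_n(y)\}$ and $\{(y,s):g_n(y)<s\le0\}$ respectively. The supremum and the Lipschitz constant of $g_n$ are $O_P(1)$. So, with probability arbitrarily close to one, both regions can be approximated from inside and outside, to any prescribed accuracy in volume, by unions of boxes from a fixed finite grid. For the non-zero terms of $S_2$ we have $Z_{n,i}=v_np(z)(1+o_P(1))$ uniformly. Thus \eqref{eq:zeta} yields
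\[
\sqrt{v_n}\,S_2=F'(z)\int g_n\dd\UU+o_P(1).
\]
The integral is $o_P(1)$, because $q_n$ has mean zero on $W_n$.
\end{proof}

The shift $\bar T_n$ cannot be observed, but it drops out of every shift invariant quantity. For instance, we may fix the origin of the weights at a quantile.

\begin{corollary}[Efficiency of $\tilde F_n$]
Let $\chi(F)=F(F^{-1}(u)+t)$ for fixed $u>0$ and $t\in\RR$. Suppose that $z_0=F^{-1}(u)$ is finite, that $z_1=z_0+t>0$, that $F$ is continuously differentiable near $z_0$ and $z_1$, and that $F'(z_0)>0$. Then $\chi(\tilde F_n)$ is a regular estimator of $\chi(F)$, and
\[
\sqrt{v_n}\bigl(\chi(\tilde F_n)-\chi(F)\bigr)\Rightarrow N\Bigl(0,\int\frac{k^2}p\dd F\Bigr),\qquad k=\one_{(0,z_1]}-\frac{F'(z_1)}{F'(z_0)}\one_{(0,z_0]}.
\]
This limit is optimal in the sense of Theorem \ref{thm:eff}, even among estimators which use the true generators of all cells meeting $W_n^+$.
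\end{corollary}

\begin{proof}
By shift invariance we may replace $\tilde F_n$ by $\tilde F_n(\cdot-\bar T_n)$. By Theorems \ref{thm:clt} and \ref{thm:cells}(b), on shrinking neighbourhoods of $z_j$ this non-decreasing function equals $F+(\hat F_n^*-F)(z_j)+o_P(v_n^{-1/2})$, for $j=0,1$. Its $u$-quantile is therefore $z_0-(\hat F_n^*-F)(z_0)/F'(z_0)+o_P(v_n^{-1/2})$. With \eqref{eq:linear} we get
\[
\sqrt{v_n}\bigl(\chi(\tilde F_n)-\chi(F)\bigr)=v_n^{-1/2}M_n(k/p)+o_P(1).
\]
The same expansion for $F_{n,g}$ gives $\sqrt{v_n}(\chi(F_{n,g})-\chi(F))\to\langle g,k/p\rangle$. Since $\nu_d(W_n^+)/v_n\to1$, the likelihood ratios for the windows $W_n^+$ have the same Gaussian limit as those for $W_n$. In particular the laws under $F_{n,g}$ are contiguous, so the remainder is also $o_P(1)$ under them. Regularity and optimality now follow as in the proof of Theorem \ref{thm:eff}, with $k/p$ in place of $g_z$.
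\end{proof}

\section{Stereology}\label{sec:stereo}
We return to general windows and known generators. Suppose that $L(\eta)$ is a hyperplane section of a Poisson-Laguerre tessellation in $\RR^{d+1}$ whose weights have distribution function $H$. By \cite[Section 6]{JJV}, $F$ is then unbounded and
\[
U(t):=\int_0^tH(s)\dd s=\frac2\pi\int_0^t\sqrt{t-h}\dd F(h).
\]
Let $\bar F_n$ be a piecewise constant estimator of $F$ with last jump $s_n$, and define $U_n$ by substituting $\bar F_n$ for $F$ on the right. Let $U_n^*$ be the greatest convex minorant of $U_n$ on $[0,s_n]$. The isotonic estimator $\hat H_n$ of \cite{JJV}, modelled on \cite{GJ}, is the right derivative of $U_n^*$. In \cite{JJV} consistency is proved only when the minorant is restricted to a fixed bounded interval. Theorem \ref{thm:cons} removes this restriction.

\begin{theorem}[Global consistency of $\hat H_n$]\label{thm:stereo}
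Assume \eqref{eq:growth}, and let $\bar F_n$ be $\hat F_n^0$ or $\hat F_n^*$. Almost surely, for all $z>0$,
\[
H(z-)\le\liminf_{n\to\infty}\hat H_n(z)\le\limsup_{n\to\infty}\hat H_n(z)\le H(z).
\]
\end{theorem}

\begin{proof}
We have $s_n\le\tau_n$, and $s_n\to\infty$ because $F$ is unbounded and $\bar F_n$ is consistent. Fix a rational $c\in(0,1)$. By Theorem \ref{thm:cons}, $e_n=\sup_{z\le c\tau_n}|\bar F_n(z)-F(z)|\to0$ almost surely. Integration by parts gives $|U_n(t)-U(t)|\le\frac2\pi e_n\sqrt t\le e_n(1+t)$ for $t\le c\tau_n$. Since $U_n$ is non-decreasing,
\[
U_n(t)\ge U_n(ct)\ge U(ct)-e_n(1+t),\qquad0\le t\le s_n.
\]
The right side is convex in $t$, so $U(ct)-e_n(1+t)\le U_n^*(t)\le U_n(t)$. Letting $n\to\infty$ and then $c\uparrow1$ shows that $U_n^*\to U$ pointwise. By convexity, $\hat H_n(z)$ lies between the left and right difference quotients of $U_n^*$ at $z$. These converge to the difference quotients of $U$, whose one-sided derivatives are $H(z-)$ and $H(z)$.
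\end{proof}

\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:lln}]
Let $\xi=\nu_d+\eta(\cdot\times(0,z])$ and $r>1$. The parallel sets $W_n^r=W_n+\bar B(0,r)$ and $W_n^{-r}=\{x:\bar B(x,r)\subset W_n\}$ form convex averaging sequences. They lie between homothetic copies of $W_n$ with ratios tending to one, so their volumes are $v_n(1+o(1))$. By the ergodic theorem, $\xi(W_n^r\setminus W_n^{-r})=o(v_n)$.

If $x\in\Delta_n\cap W_n^{-r}$, the maximum defining $R(x)>0$ is attained outside $W_n$. So $x$ belongs to the stationary set
\[
\{x:T(y)\ge\|y-x\|^2\text{ for some }y\notin\bar B(x,r)\},
\]
which by \eqref{eq:log} decreases to the empty set as $r\to\infty$. If $x\in\Delta_n\setminus W_n^r$, there is a $y\in W_n$ with $\sqrt{T(y)}\ge\|x-y\|>r$. Using the Lipschitz property of $\sqrt T$ on $B(y,1)$, we obtain
\[
\kappa_d\,\xi(\Delta_n\setminus W_n^r)\le\int_{W_n^1}\one\{\sqrt{T(y)}>r-1\}\,\xi\bigl(\bar B(y,\sqrt{T(y)}+2)\bigr)\dd y.
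\]
The integrand is stationary. Its mean is finite by \eqref{eq:void} and the Cauchy-Schwarz inequality, and tends to zero as $r\to\infty$. Applying the ergodic theorem to both parts and letting $r\to\infty$ gives $\xi(\Delta_n)=o(v_n)$.

Up to a uniform error $o(v_n)$, we may now replace $Y_n(h)$ by $\nu_d\{x\in W_n:R(x)\ge h\}$, and $\eta_n$ by the generators in $W_n$ with non-empty cells. The ergodic theorem gives the two limits for each fixed $h$, and also their versions with strict inequalities. Uniformity follows from monotonicity, as in the Glivenko-Cantelli theorem.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:range}]
The deterministic claims hold because $\Lambda$ is finite, grows at least linearly, and satisfies $\Lambda(t)\ge\kappa_d((1-c)t)^{d/2}F(ct)$. Consider a non-empty block of indices $\{n:2^k\le v_n<2^{k+1}\}$, with first element $n'$ and last element $n''$. For all $n$ in the block,
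\[
Y_n(ct_n)\ge V:=\nu_d\{y\in W_{n'}:T(y)\ge ct_{n''}\},\qquad\EE V\ge2^{k-c(k+1)}\ge v_n^{1-c}/2.
\]
The events $\{T(y)\ge t\}$ at two points more than $2\sqrt t$ apart are independent. Hence $\Var V\le\kappa_d(4t_{n''})^{d/2}\EE V$, and $\PP(V<\EE V/2)=O(k^{d/2}2^{-k(1-c)})$. This is summable in $k$. The bound on $Y_n$ follows, and it implies $\tau_n\ge ct_n$ for large $n$.

Next, cover $W_{n''}$ by $O(2^k)$ unit balls. By \eqref{eq:void} and the Lipschitz property,
\[
\PP\bigl(\sqrt{\tau_{n''}}\ge\sqrt{t_{n'}/c}+1\bigr)=O\bigl(2^ke^{-\Lambda(t_{n'}/c)}\bigr)=O(2^{k-k/c}).
\]
This is also summable, so $\limsup\tau_n/t_n\le1/c$. Finally let $c\uparrow1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:thin}]
Write $v=v_n$ and $z=ct_n$. Then $e^{\Lambda(z)}\le v^c$, and $z$ and $F(z)$ are $O(\log v)$ by Lemma \ref{lem:range}. Fix an interval $I\subset(0,z]$ and tile $\RR^d$ by cubes $Q$ of side $2\sqrt z$. Let $X_Q$ be the contribution to $v\int_I\mathrm d\check F_n$ of the points located in $Q$. Only $O(v)$ cubes meet $W_n$, and the $X_Q$ split into $2^d$ families of independent variables. With $m_Q=\eta(Q\times(0,z])$ we have $0\le X_Q\le v^cm_Q$. The event $\{T(x)\ge h\}$ has probability $e^{-\Lambda(h)}$, and conditioning on it only deletes points. The Mecke equation therefore gives, for integers $j\ge1$,
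\[
\EE X_Q^j\le v^{c(j-1)}\EE(X_Qm_Q^{j-1})\le v^{c(j-1)}\nu_d(Q)F(z)\,\EE(1+m_Q)^{j-1}\le v^{c(j-1)+o(1)}.
\]
Rosenthal's inequality bounds the $2j$-th moment of a sum of independent centered variables $\xi_i$ by $C_j((\sum\EE\xi_i^2)^j+\sum\EE\xi_i^{2j})$. It yields, uniformly in $I$,
\[
\EE\Bigl|\int_I\mathrm d(\check F_n-F)\Bigr|^{2j}\le v^{-j(1-c)+o(1)}.
\]
Apply this to $I=(0,s]$ and $I=(0,s)$, for $s$ in a grid of $O(v\log v)$ points whose open gaps have $\FF$-measure at most $1/v$. Let $\delta_n=\sup_{[0,z]}|\check F_n-F|$ and $\gamma<\gamma'<(1-c)/2$. Monotonicity and Markov's inequality with large $j$ show that $\PP(\delta_n>v^{-\gamma'})$ decays faster than any power of $v$. In particular it is summable under \eqref{eq:growth}.

Suppose now that $\delta_n\le v^{-\gamma'}$. The function $D_n$ is continuous and $D_n(0)=0$. For $h\le z$, up to the first point at which $|D_n|=1$, equation \eqref{eq:thin} gives
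\[
|D_n(h)|\le\kappa_dz^{d/2}\delta_n+2\kappa_d\int_0^h(h-s)^{d/2}|D_n(s)|\dd\check F_n(s).
\]
Iterate this inequality. The $j$-th integral is over $s_j<\dots<s_1<h$, a set of measure at most $\check F_n(z)^j/j!$. The product of the $j$ gaps is at most $(z/j)^j$, and its $(d/2)$-th power is at most $z^{jd/2}/j!$. With $K=2\kappa_dz^{d/2}\check F_n(z)$, which is $O(\log v)$ by Lemma \ref{lem:range}, we get
\[
|D_n(h)|\le\kappa_dz^{d/2}\delta_n\sum_{j\ge0}\frac{K^j}{(j!)^2}\le\kappa_dz^{d/2}\delta_ne^{2\sqrt K}\le v^{-\gamma'+o(1)}.
\]
For large $n$ this is less than one, so the bound holds on all of $[0,z]$. Finally, on $[0,z]$ we have $|\hat F_n^0-\check F_n|\le2\check F_n(z)\sup_{[0,z]}|D_n|\le v^{-\gamma'+o(1)}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:perturb}]
For $y\in\mathcal V_n$ let $S_y=\{x:R_n(x)=T(y)-\|y-x\|^2\}$. These convex polyhedra cover $\RR^d$ and overlap in null sets. Hence
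\[
Y_n(h)=\sum_{y\in\mathcal V_n}\psi_y(h),\qquad\psi_y(h)=\nu_d\{x\in S_y:\|x-y\|^2\le T(y)-h\}.
\]
Fix $t\ge z+2$. Call a vertex low if $T(y)\le t$ and high otherwise. Split $Y_n=Y_n^{\rm lo}+Y_n^{\rm hi}$ and $Z_n=Z_n^{\rm lo}+Z_n^{\rm hi}$ according to the polyhedron containing $x$.

\emph{High vertices.} We use a known inequality, see for instance \cite{HP}: multiplying the radii of finitely many balls by $b\ge1$ multiplies the volume of their union by at most $b^d$. To see it, order the balls $B_j$ by decreasing radius and denote the enlarged balls by $B_j'$. For $i<j$, the dilation about the center of $B_j$ maps $B_i\cap B_j$ into $B_i'$. So $B_j'\setminus\bigcup_{i<j}B_i'$ lies in the dilate of $B_j\setminus\bigcup_{i<j}B_i$, and it remains to sum over $j$.

Let $K(h)$ be the union of the balls $\bar B(y,\sqrt{T(y)-h})$ over the high vertices. If $x\in S_y$ for a high vertex $y$, then $R_n(x)\ge h$ if and only if $x\in K(h)$. For $-2\le h<h'\le z+1$, the squared radii in $K(h)$ exceed those in $K(h')$ by a factor of at most $1+(h'-h)/(t-z-1)$. Also $\nu_d(K(h'))\le Y_n(-2)\le2v_n$ for large $n$. Therefore
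\begin{equation}\label{eq:high}
0\le Y_n^{\rm hi}(h)-Y_n^{\rm hi}(h')\le\nu_d\bigl(K(h)\setminus K(h')\bigr)\le\frac{Cv_n(h'-h)}{t-z-1},
\end{equation}
where $C$ does not depend on $t$.

\emph{Low vertices.} Since $d\ge2$, comparison with a spherical shell shows that $\psi_y$ is Lipschitz on $[-2,\infty)$, with a constant depending only on $t$ and $d$. A low vertex in a unit cube $Q$ is determined by a face of $W_n$ and at most $d+1$ points of $\eta$ in $(Q+\bar B(0,\sqrt t))\times(0,t]$. So the number of low vertices in $Q$ has bounded mean. There are thus $O_P(v_n)$ low vertices, of which $o_P(v_n)$ lie on $\partial W_n$. Together with \eqref{eq:high} this proves the Lipschitz bound in (a). The continuity of $p$ follows from $Y_n/v_n\to p$.

For (b), note that $Z_n^{\rm hi}(h-s)$ and $Y_n^{\rm hi}(h)$ both lie between $Y_n^{\rm hi}(h+4\varepsilon_n)$ and $Y_n^{\rm hi}(h-4\varepsilon_n)$. By \eqref{eq:high} we can fix $t$ so large that they differ by at most $\delta v_n\varepsilon_n/5$.

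If $y$ is low, $x\in S_y$ and $R_n(x)\ge-2$, then $\|x-y\|\le\sqrt{t+2}$. Hence $\tilde q_n(x)=q_n(y)+O(\varepsilon_n/n)$. It follows that, uniformly in $h$ and $s$,
\begin{equation}\label{eq:low}
Z_n^{\rm lo}(h-s)-Y_n^{\rm lo}(h)=\sum_y\bigl(\psi_y(h-s+q_n(y))-\psi_y(h)\bigr)+o_P(1)v_n\varepsilon_n,
\end{equation}
where the sum is over the low vertices in the interior of $W_n$. These are exactly the low vertices of $L(\eta)$ there. For them $S_y$ does not depend on $n$, because a local maximum of the concave function $T-\|\cdot-x\|^2$ is a global one. So the ergodic theorem applies to sums over these vertices.

A sphere meets a hyperplane in a set of surface measure zero. In polar coordinates we see that $\psi_y$ is therefore continuously differentiable, except possibly at $T(y)$. For fixed $h_0$, almost surely no vertex of $L(\eta)$ has $T(y)=h_0$. Indeed, this would require $d+1$ spheres with radii $\sqrt{h_0-h_i}$ to have a common point. Their centers would then lie in a smooth image of $\RR^d\times(\mathbb S^{d-1})^{d+1}$, which is a null set in $\RR^{d(d+1)}$. By dominated convergence, every $h_0\in[0,z]$ admits an $r\in(0,1)$ such that
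\[
\EE\sum_{y\in[0,1)^d}\ \operatorname*{ess\,sup}_{|h-h_0|<2r}|\psi_y'(h)-\psi_y'(h_0)|<\frac\delta5,
\]
the sum being over the low vertices of $L(\eta)$. By compactness, $[0,z]$ can be partitioned into finitely many intervals, each contained in one of the sets $(h_0-r,h_0+r)$. On such an interval define $\vartheta(h)=\EE\sum_{y\in[0,1)^d}\psi_y'(h_0)$.

We have $|q_n(y)-s|\le3\varepsilon_n\to0$. By the ergodic theorem, for large $n$ and all $h$ in the interval, the sum in \eqref{eq:low} differs by at most $3\delta v_n\varepsilon_n/5$ from
\[
\sum_y\psi_y'(h_0)\bigl(q_n(y)-s\bigr)=-v_n\vartheta(h)s+o_P(1)v_n\varepsilon_n.
\]
The last equality follows from \eqref{eq:q} and \eqref{eq:weighted}. The total error is at most $(4\delta/5+o_P(1))v_n\varepsilon_n$, which proves (b).
\end{proof}

\end{document}
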